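# Robust Budget Allocation on Networks via Submodular Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing transmission parameters to limit a spreading process is a basic task in epidemic control, and it is the adversary's task in Robust Budget Allocation. Staib and Jegelka (2017) showed that on bipartite graphs this nonconvex problem is continuous submodular, and asked for an extension to general graphs. There the objective is neither submodular nor convex. We show that submodularity survives in the Bellman value function, and that this suffices for global optimization. Consider any monotone DR-submodular system whose coordinates can be scaled down, at costs that are convex on a log scale. We prove that minimizing its least fixed point plus the cost has an exact convex relaxation. This gives a fully polynomial approximation scheme when feedback loops, if any, receive an inverse-polynomial background input. The condition on the costs is sharp: every other cost function makes the problem APX-hard. As applications, we solve Robust Budget Allocation for mean-field cascades on arbitrary directed graphs, against a penalized or randomizing adversary, and we compute globally near-optimal time-varying controls for nonlinear SIS epidemics on networks.

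## 1 Introduction

Influence and infection saturate as they spread: a person who has been reached once gains nothing from being reached again. These diminishing returns make spread easy to maximize. They are an obstacle when we want to *minimize* it, as a health authority does, and as the adversary in a robust optimization problem does.

In *Robust Budget Allocation* (Staib and Jegelka, 2017), an advertiser divides a budget $y$ among channels. An adversary then lowers the transmission probabilities $p$, with a function $R(p)$ measuring the deviation from their estimates. If influence travels a single step, the expected influence $\mathcal I(y;p)$ is continuous submodular in $p$. Staib and Jegelka use this to minimize $\mathcal I+\lambda R$, and they leave general graphs as an open direction.

Their argument stops at two steps. Parallel edges contribute $1-(1-p_1)(1-p_2)$, which is submodular but is not convex in $\log p$. Edges in series contribute $p_1p_2$, which is convex in $\log p$ but is not submodular. A general network mixes the two, so neither submodular minimization nor geometric programming applies.

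Our key observation is that the *optimal remaining cost* is a submodular function of the current state of the network. We never compute this high-dimensional function. We use it to prove that a convex relaxation, which stores only a small distribution for each coordinate, has no gap. Our contributions are as follows:

1. For a general class of controlled DR-submodular systems, we give an exact convex relaxation (Theorem 3.1) and a polynomial-time $(1+\varepsilon)$-approximation (Theorem 3.2).
2. We show that our condition on the costs is the exact boundary of tractability, unless P = NP (Theorem 3.3).
3. We apply these results to Robust Budget Allocation on general graphs (Theorem 3.4) and to optimal control of SIS epidemics (Corollary 3.1).

We also give a counterexample to the strong duality conjecture of Staib and Jegelka (Proposition 2.1).

### 1.1 Background and Related Work

#### 1.1.1 Submodularity on continuous domains

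A function on $[0,1]^n$ is *submodular* if $f(z)+f(z')\ge f(z\wedge z')+f(z\vee z')$. It is *DR-submodular* if
$$f(z+d)-f(z)\ge f(z'+d)-f(z')\qquad\text{whenever } z\le z',\ d\ge0. \tag{1}$$
For continuous $f$, (1) is equivalent to submodularity together with concavity in each coordinate (Bian et al., 2017).

Let $\mathcal D$ be the class of continuous, nonnegative, nondecreasing DR-submodular functions. It is a convex cone, closed under uniform limits. It contains the noisy-OR $1-\prod_i(1-z_i)$, and every continuous, nonnegative, nondecreasing concave function of a nonnegative linear form.

**Lemma 1.1.** *Let $f\in\mathcal D$.*

*(i) If $g$ has components in $\mathcal D$ with values in $[0,1]$, then $f\circ g\in\mathcal D$.*

*(ii) If $z'\le Mz$ with $M\ge1$, then $f(z')\le Mf(z)-(M-1)f(0)$.*

*Proof.* (i) For $z\le z'$ and $d\ge0$, put $e=g(z+d)-g(z)$ and $e'=g(z'+d)-g(z')$. Then $e\ge e'\ge0$, so
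$$f(g(z)+e)-f(g(z))\ge f(g(z)+e')-f(g(z))\ge f(g(z')+e')-f(g(z')).$$
(ii) By (1), $f$ is concave on the segment from $0$ to $z'$. Hence $f(z)\ge f(z'/M)\ge f(z')/M+(1-1/M)f(0)$. ∎

We use two classical facts about finitely supported random variables. A random vector is *comonotone* if its coordinates are nondecreasing functions of a single random variable.

**Fact 1.1** (Lorentz, 1953; Bach, 2015). Let $f$ be submodular. Among random vectors with marginals $\mu=(\mu_1,\dots,\mu_n)$, the comonotone one minimizes $\mathbb E f$. Call the minimum $f_\downarrow(\mu)$. On a fixed finite grid, $f_\downarrow$ is a maximum of finitely many affine functions, whose coefficients are values or differences of values of $f$. A greedy algorithm finds the one active at $\mu$ in polynomial time.

**Fact 1.2** (Strassen, 1965). Write $Y\preceq Z$ if $\mathbb E\min\{Y,\tau\}\le\mathbb E\min\{Z,\tau\}$ for all real $\tau$. In this case $Y$ and $Z$ can be coupled so that $\mathbb E[Y\mid Z]\le Z$.

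Relaxations over marginals are known to be tight for sums of submodular terms (Thapper and Živný, 2012). Our problem is not of that form, since even the constraint $a_3\ge(a_1+a_2)/2$ is not closed under $\vee$. Natarajan et al. (2023) optimize over distributions under submodular moment constraints. Our relaxation is solvable for the same reason as theirs; the issue here is whether it is tight for a deterministic problem.

#### 1.1.2 Related problems

Geometric programming has been used to optimize the linearized dynamics of an epidemic, or an upper bound on its size (Preciado et al., 2014; Ogura and Preciado, 2016). For the nonlinear SIS equilibrium, Mai et al. (2021) give convex relaxations that are exact when infection is sufficiently costly. Time-varying controls have been studied through necessary conditions and local methods (Khanafer and Başar, 2014; Lokhov and Saad, 2017); see Nowzari et al. (2016) for a survey and open problems. Rantzer and Bernhardsson (2014) obtain convex control problems for monotone dynamics that are *convex*, whereas saturation is concave.

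Structural results for value functions have a long history, on which we draw. Topkis (1978) showed that partial minimization preserves submodularity and yields monotone optimizers. Amir (1996) studied monotone optimal trajectories in growth models. Submodularity is combined with coordinatewise concavity by Karaesmen and van Ryzin (2004). Iancu et al. (2013) use convex supermodular value functions to prove that affine policies are optimal.

#### 1.1.3 Robust optimization

Robust influence maximization on general graphs has been studied for finite scenario sets, independent intervals and low-dimensional parameter families (He and Kempe, 2016; Chen et al., 2016; Kalimeris et al., 2019). Our adversary instead spends one budget across all edges. In the exact stochastic cascade, this resembles the edge deletion problem of Babay et al. (2022). We work with the mean-field cascade, and make no claim about the exact cascade where the two differ.

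## 2 Robust Budget Allocation on Networks

### 2.1 Influence

There are channels $S$ and people $T$. *Channel edges* $(s,t)$ lead from channels to people, and *social arcs* $(r,t)$ form an arbitrary directed graph on $T$. Each person also adopts spontaneously with probability $\delta\in[0,1)$. The budget lies in $\mathcal Y=\{y\ge0:\sum_sy(s)\le C\}$. The adoption probabilities are the least solution of
$$a_t=1-(1-\delta)\prod_{(s,t)}(1-p_{st})^{y(s)}\prod_{(r,t)}(1-p_{rt}a_r), \tag{2}$$
and $\mathcal I(y;p)=\sum_ta_t$.

With $\delta=0$ and no social arcs, this is the model of Staib and Jegelka. If the social graph is acyclic with at most one directed path between any two people, the events multiplied in (2) are independent, and $\mathcal I$ is exactly the Independent Cascade influence. In general, (2) is its mean-field approximation.

### 2.2 Uncertainty

The adversary chooses each $p_e\in[l_e,\hat p_e]$, where $0<l_e\le\hat p_e<1$. The deviation is $R(p)=\sum_eR_e(p_e)$, with each $R_e$ continuous, nonincreasing, and zero at the estimate $\hat p_e$. We call a cost $R_e$ **log-scale convex** if $s\mapsto R_e(e^s)$ is convex.

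**Likelihood uncertainty.** After $\alpha$ failures and $\beta$ successes, the negative log-density of the Beta posterior is $-\alpha\log(1-p)-\beta\log p$, up to a constant. This is log-scale convex.

**Ellipsoidal uncertainty.** The cost $(\hat p_e-p)^2/\sigma_e^2$ is log-scale convex for $p\ge\hat p_e/2$.

**D-norm uncertainty.** The cost $(\hat p_e-p)/(\hat p_e-l_e)$ is not log-scale convex. It is still allowed on channel edges, and Remark 3.1 handles it on social arcs.

For $\gamma>0$ and $\lambda\ge0$, there are three natural adversaries:
$$\begin{aligned}
\Phi_\gamma(y)&=\min\{\mathcal I(y;p):R(p)\le\gamma\} &&\text{(hard constraint)},\\
F_\gamma(y)&=\inf\{\mathbb E_\nu\mathcal I(y;p):\mathbb E_\nu R(p)\le\gamma\} &&\text{(randomizing)},\\
P_\lambda(y)&=\min\nolimits_p\ \mathcal I(y;p)+\lambda R(p) &&\text{(penalized)}.
\end{aligned}$$
Here $\nu$ ranges over distributions of $p$. The first adversary is difficult for reasons already present in very shallow graphs.

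**Proposition 2.1.** *(i) In the bipartite model with D-norm uncertainty, $\max_y\min_p\mathcal I$ can be strictly smaller than $\min_p\max_y\mathcal I$. Thus Conjecture 3.1 of Staib and Jegelka is false.*

*(ii) It is NP-hard to compute $\max_y\Phi_\gamma(y)$ to inverse-polynomial additive error, even if the social graph is acyclic and its probabilities are known.*

The proof is in Appendix A. We will maximize $F_\gamma$ and $P_\lambda$ to any accuracy, and obtain a bicriteria guarantee for $\Phi_\gamma$.

## 3 Optimization Algorithm

### 3.1 Minimizing a Controlled Fixed Point

We treat the adversary's problem as a special case of the following. We are given:

- a map $g:[0,1]^n\to[0,1]^n$ with components in $\mathcal D$;
- an objective $H\in\mathcal D$;
- controls $x\in\mathrm{Box}(l,u)=\prod_i[l_i,u_i]$, where $0<l_i\le u_i\le1$;
- a cost $R(x)=\sum_iR_i(x_i)$, with each $R_i$ continuous, nonnegative and nonincreasing.

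Let $a(x)$ be the least fixed point of $a\mapsto x\odot g(a)$, where $\odot$ is the coordinatewise product. It is the limit of the iterates from $0$, and any $a\ge x\odot g(a)$ satisfies $a\ge a(x)$. We wish to compute
$$\mathrm{OPT}=\min_{x\in\mathrm{Box}(l,u)}\ H(a(x))+R(x). \tag{3}$$
An uncontrolled coordinate has $l_i=u_i=1$. We call $i$ a *source* if $g_i\equiv1$.

**Assumption A.** $R_i$ is log-scale convex for every $i$ that is not a source.

Our relaxation replaces the input, control and output of coordinate $i$ by a finitely supported random triple $(Z_i,X_i,A_i)\in[0,1]\times[l_i,u_i]\times[0,1]$. Its variables are the laws of these $n$ triples. With $A$ denoting the comonotone vector whose marginals are those of the $A_i$, it reads
$$\begin{array}{ll}\text{minimize}&\mathbb E H(A)+\sum_i\mathbb E R_i(X_i)\\ \text{s.t.}&X_iZ_i\le A_i\ \text{ and }\ g_i(A)\preceq Z_i\quad\text{for all } i.\end{array} \tag{4}$$
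This is a convex problem by Fact 1.1, because $H$ and every $\min\{g_i,\tau\}$ are submodular.

**Theorem 3.1.** *Under Assumption A, the value of (4) equals $\mathrm{OPT}$.*

We need two lemmas. Let $\mathcal Z$ be the face of $[0,1]^n$ on which all source coordinates equal $1$. We view functions on $\mathcal Z$ as functions of the other coordinates.

**Lemma 3.1.** *Let $V\in\mathcal D$, and for $z\in\mathcal Z$ let $W(z)=\min_x\{R(x)+V(x\odot z)\}$. Then $W\in\mathcal D$. Moreover, if $z\le z'$ and $x$ is optimal at $z$, then some $x''$ that is optimal at $z'$ satisfies $x''\odot z'\ge x\odot z$.*

*Proof.* For fixed $x$, the expression is nonnegative, nondecreasing and concave in each $z_i$. These properties pass to the minimum, which is continuous by compactness. It remains to prove submodularity.

Take any $z,z'$ with optimal controls $x,x'$. We construct controls $x^-,x^+$ such that $R(x^-)+R(x^+)\le R(x)+R(x')$ and
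$$x^-\odot(z\wedge z')=(x\odot z)\wedge(x'\odot z'),\qquad x^+\odot(z\vee z')=(x\odot z)\vee(x'\odot z').$$
Fix $i$, and assume by symmetry that $z_i\le z_i'$.

- If $z_i=z_i'$, take $x_i^-=x_i\wedge x_i'$ and $x_i^+=x_i\vee x_i'$. This covers all sources.
- If $z_i<z_i'$ and $x_iz_i\le x_i'z_i'$, take $x_i^-=x_i$ and $x_i^+=x_i'$.
- Otherwise $z_i>0$, and we take $x_i^-=x_i'z_i'/z_i$ and $x_i^+=x_iz_i/z_i'$. Both lie in $[x_i',x_i]$, and their product is $x_ix_i'$. By log-scale convexity, the total cost does not increase.

Submodularity of $V$ now gives
$$W(z\wedge z')+W(z\vee z')\le R(x^-)+V(x^-\odot(z\wedge z'))+R(x^+)+V(x^+\odot(z\vee z'))\le W(z)+W(z').$$
If $z\le z'$, equality holds throughout, so $x''=x^+$ is optimal at $z'$. ∎

The second lemma is a form of the inequality of Fan and Lorentz (1954).

**Lemma 3.2.** *If $W\in\mathcal D$, $Y$ is comonotone, and $Y_i\preceq Z_i$ for all $i$, then $\mathbb E W(Y)\le\mathbb E W(Z)$ for any joint law of $Z$.*

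*Proof.* Given $Z$, draw variables $Y_i'$ independently from the couplings of Fact 1.2. Jensen's inequality, applied one coordinate at a time, gives $\mathbb E[W(Y')\mid Z]\le W(\mathbb E[Y'\mid Z])\le W(Z)$. Since $Y'$ has the same marginals as $Y$, Fact 1.1 gives $\mathbb E W(Y)\le\mathbb E W(Y')$. ∎

*Proof of Theorem 3.1.* The point masses $X=x$, $A=a(x)$, $Z=g(a(x))$ show that the value is at most $\mathrm{OPT}$. Conversely, take a feasible solution of value $v$. We show that $\mathrm{OPT}\le v$.

*Step 1: a discounted problem.* Fix $\beta\in(0,1)$ and consider the Bellman equation
$$V=H+W\circ g,\qquad W(z)=\min_x\{R(x)+\beta V(x\odot z)\}.$$
By Lemmas 3.1 and 1.1(i), the map $V\mapsto H+W\circ g$ sends $\mathcal D$ to itself. It is a $\beta$-contraction in the supremum norm. So there is a solution with $V,W\in\mathcal D$.

Draw $A$, and then draw each $(Z_i,X_i)$ from its conditional law given $A_i$. For a source, $1\preceq Z_i$ forces $Z_i=1$, so $Z\in\mathcal Z$. Since $g$ is nondecreasing, $g(A)$ is comonotone. Lemma 3.2 and the constraint $X\odot Z\le A$ give
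$$\mathbb E W(g(A))\le\mathbb E W(Z)\le\mathbb E R(X)+\beta\,\mathbb E V(A).$$
Adding $\mathbb E H(A)$ yields $\mathbb E V(A)\le v+\beta\,\mathbb E V(A)$. As $V$ is nondecreasing,
$$(1-\beta)V(0)\le v. \tag{5}$$

*Step 2: a monotone optimal trajectory.* Let $a^0=0$ and $a^{k+1}=x^k\odot g(a^k)$, where $x^k$ attains $W(g(a^k))$. Clearly $a^0\le a^1$. If $a^{k-1}\le a^k$, then $g(a^{k-1})\le g(a^k)$, and Lemma 3.1 lets us choose $x^k$ so that $a^k\le a^{k+1}$. With these choices,
$$V(0)=\sum_{k\ge0}\beta^k\big[H(a^k)+R(x^k)\big],\qquad\sum_{k\ge0}\|a^{k+1}-a^k\|_1\le n.$$

*Step 3: a stationary solution.* Average over $k$ with the weights $(1-\beta)\beta^k$. By (5), some $k$ satisfies
$$H(a^k)+R(x^k)+\frac{\|x^k\odot g(a^k)-a^k\|_1}{\sqrt{1-\beta}}\le v+n\sqrt{1-\beta}.$$
All terms on the left are nonnegative. Let $\beta\to1$ and take a limit point $(a,x)$ of these pairs. Then $a=x\odot g(a)$ and $H(a)+R(x)\le v$. Since $a(x)\le a$, we conclude that $\mathrm{OPT}\le v$. ∎

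**From exactness to an algorithm.** Suppose that $g$, $H$ and the $R_i$ have evaluation oracles, returning rationals of length polynomial in the input size and the query length. The *dependency graph* has an arc $j\to i$ if $g_i$ depends on $a_j$. We call the system *$\delta$-seeded*, for $\delta\in(0,1]$, if every directed cycle, including every loop, contains an $i$ with $g_i(0)\ge\delta$. Acyclic systems are $1$-seeded.

**Theorem 3.2.** *For a $\delta$-seeded system satisfying Assumption A, one can find $x$ with*
$$H(a(x))+R(x)\le(1+\varepsilon)\,\mathrm{OPT}$$
*in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$.*

The algorithm restricts (4) to a geometric grid and solves the resulting linear program. It then fixes the controls one at a time, using the program to compare candidates. Appendix B has the proof. No Lipschitz bound on $g$ is needed, so the system may amplify small inputs exponentially.

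**Sharpness.** Assumption A is used only in the third case of Lemma 3.1, but it cannot be weakened.

**Theorem 3.3.** *Fix $0<l<u\le1$ and any continuous nonincreasing $R_0:[l,u]\to\mathbb R_+$ that is not log-scale convex. For some $\varepsilon>0$, it is NP-hard to approximate (3) within $1+\varepsilon$ when all $R_i=R_0$. This holds even if $g$ is affine and acyclic and $H$ is separable.*

The proof is in Appendix C.

### 3.2 Application to Robust Budget Allocation

For a budget $y>0$, we write (2) as a system with three kinds of coordinates:

- A channel edge is a source, with control $1-(1-p_{st})^{y(s)}$.
- A social arc has $g_{rt}(a)=a_r$ and control $p_{rt}$.
- A person is uncontrolled, with $g_t(a)=1-(1-\delta)\prod_{e\text{ into }t}(1-a_e)$.

Every cycle passes through a person, and $g_t(0)=\delta$. So Theorem 3.2 computes the penalized adversary's best response. In Appendix D we combine this with gradient ascent on $y$, following the outer loop of Staib and Jegelka.

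**Theorem 3.4.** *Let $R_e$ be log-scale convex on social arcs, with no such restriction on channel edges. If $\delta>0$, each of $P_\lambda$ and $F_\gamma$ can be maximized over $\mathcal Y$ to additive error $\varepsilon$, in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$. If the social graph is acyclic, $\delta=0$ is allowed and the dependence on $1/\delta$ disappears. The budget $y$ returned for $F_\gamma$ also satisfies*
$$\Phi_\gamma(y)\ge\Big(1-\frac1K\Big)\max_{y'\in\mathcal Y}\Phi_{K\gamma}(y')-\varepsilon\qquad\text{for all }K>1. \tag{6}$$

The trade-off in (6) is the usual one for Lagrangian relaxations of budgeted problems (e.g., Hayrapetyan et al., 2005).

**Remark 3.1.** For a D-norm cost on a social arc, use $\tilde R_e(p)=\log(\hat p_e/p)/\log(\hat p_e/l_e)$ instead. It is log-scale convex. Concavity of $1-e^{-s}$ gives $\tilde R_e\le R_e\le\omega\tilde R_e$, where
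$$\omega=\max_e\frac{\log(\hat p_e/l_e)}{1-l_e/\hat p_e}\le1+\max_e\log\frac{\hat p_e}{l_e}.$$
Hence (6) holds for D-norm sets with $\Phi_{\omega K\gamma}$ on the right.

### 3.3 Application to Epidemic Control

The networked SIS model with time-varying contact rates $b_{ji}$ and curing rates $d_i$ is
$$\dot a_i=(1-a_i)\Big(h_i+\sum_{(j,i)}b_{ji}(t)a_j\Big)-d_i(t)a_i,\qquad0\le t\le L. \tag{7}$$
The initial state and the external infection rates $h_i$ are given. The controls are measurable, with $b_{ji}(t)$ in a given positive interval and $d_i(t)$ in a given nonnegative interval. We scale time so that $h_i+\sum_jb_{ji}+d_i\le1$ always holds. The goal is to minimize
$$\int_0^L\Big[\sum_iw_ia_i+\sum_i\phi_i(d_i)+\sum_{(j,i)}R_{ji}(b_{ji})\Big]dt. \tag{8}$$
Here $w\ge0$ and the costs are continuous and nonnegative. Each $\phi_i$ is convex and nondecreasing, for example linear. Each $R_{ji}$ is log-scale convex and nonincreasing, for example $1/b$.

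**Corollary 3.1.** *If $h_i,a_i(0)\ge\delta>0$ for all $i$, then controls within a factor $1+\varepsilon$ of the infimum of (8) can be computed in time polynomial in the input size, $L$, $1/\delta$ and $1/\varepsilon$.*

*Proof.* Cut $[0,L]$ into steps of length $\Delta$, and let $b^k,d^k$ be the averages of the controls over step $k$. Define $\tilde a^0=a(0)$ and $\tilde a^{k+1}=G_k(\tilde a^k)$, where
$$G_k(a)_i=e^{-\Delta d_i^k}\Big[1-(1-a_i)(1-\Delta h_i)\prod_{(j,i)}(1-\Delta b^k_{ji}a_j)\Big]. \tag{9}$$
Unrolled in time, (9) is an acyclic system with controls $e^{-\Delta d_i^k}$ and $\Delta b^k_{ji}$. Their costs are log-scale convex, so Theorem 3.2 applies to the Riemann sum of (8).

It remains to compare the two problems. The right side of (7) is affine in the controls. It is bounded and Lipschitz in $a$ in the supremum norm, with absolute constants. Hence $a((k+1)\Delta)=G_k(a(k\Delta))+O(\Delta^2)$. Also $\dot a_i\ge h_i-a_i$, so $a_i(t)\ge\delta$ throughout. The error in one step is therefore a factor $1+O(\Delta^2/\delta)$.

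By Lemma 1.1(ii), $G_k$ does not enlarge multiplicative errors. So $a(t)$ and $\tilde a^{\lfloor t/\Delta\rfloor}$ agree within a factor $\exp(O((1+L)\Delta/\delta))$. Averaging the controls does not increase their cost, since $\phi_i$ and $R_{ji}$ are convex. Conversely, every discrete solution gives piecewise constant controls with the same control cost. It suffices to take $\Delta$ a small multiple of $\varepsilon\delta/(1+L)$. ∎

For the discrete-time model (9) itself, no lower bound on $h$ or $a(0)$ is needed.

## 4 Conclusion

On general networks, the spread is not submodular in the transmission parameters. Its optimal value remains DR-submodular in the state when the costs are log-scale convex. This gives an exact convex relaxation and a sharp boundary of tractability.

Several questions remain. Our algorithm uses the ellipsoid method, and a practical first-order method for (4) would be valuable. Each control acts on one coordinate, so parameters shared between coordinates are not covered. Finally, we do not know whether the dependence on $1/\delta$ can be made logarithmic.

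## A Hard Constraints: Proof of Proposition 2.1

(i) Take two channels, each joined to its own person, and let $C=4$. In terms of the failure probabilities $q_i=1-p_i$, the influence is $2-q_1^{y(1)}-q_2^{y(2)}$. The D-norm set with estimates $1/2$, upper bounds $1$ and $\gamma=1$ is the triangle $q_1,q_2\ge\frac12$, $q_1+q_2\le\frac32$.

The worst-case influence is concave, symmetric and nondecreasing in $y$, so $y=(2,2)$ is optimal. Its value is $3/4$. By strict concavity in $q$, this is attained only at $(1,\frac12)$ and $(\frac12,1)$. Against either point, spending everything on the unaffected channel yields $15/16$. So $\max_y\mathcal I>3/4$ at every $q$, and by compactness the min-max value exceeds $3/4$.

(ii) Given a graph $G$, create a person for each vertex and each edge, and let $\delta=0$. A single channel, with $C=1$, reaches each vertex $v$ with probability $p_v\in[\eta,1-\eta]$. These edges carry D-norm costs $c_v=R_v(p_v)$, and $\gamma=1$. Each vertex reaches its incident edges with known probability $1-\eta$. The optimal budget is $y=1$, and
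$$\mathcal I=|T|-\sum_vc_v-\sum_{vw\in E(G)}c_vc_w+O(\eta|T|).$$
By Motzkin and Straus (1965), the last sum has maximum $\frac12(1-1/k)$ over the simplex, where $k$ is the clique number of $G$. For inverse-polynomial $\eta$, an inverse-polynomial approximation of $\Phi_1(1)$ therefore determines $k$. ∎

## B The Algorithm: Proof of Theorem 3.2

Fix $\varepsilon\in(0,1]$ and put $\rho=1+\varepsilon\delta/(2n+2)$.

### B.1 Stability

**Lemma B.1.** *For every control $x$ there is $\bar a\in[0,1]^n$ with $a(x)\le\bar a\le(1+\varepsilon)a(x)$ and $\bar a_i\ge\min\{1,\rho x_ig_i(\bar a)\}$ for all $i$.*

*Proof.* Write $a=a(x)$ and $J=\{i:g_i(0)\ge\delta\}$. The dependency graph is acyclic outside $J$. Let $k_i=0$ for $i\in J$. For $i\notin J$, let $k_i\in\{1,\dots,n\}$ be the position of $i$ in a topological order.

Since $\rho^{-n-1}\ge1-\varepsilon\delta/2$, the numbers $M_i=(1+\varepsilon)\rho^{k_i-n}$ lie in $[1,1+\varepsilon]$. Set $\bar a_i=\min\{1,M_ia_i\}$. As $a_i=x_ig_i(a)$, it suffices to show that $g_i(\bar a)\le(M_i/\rho)g_i(a)$.

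If $i\notin J$, then $g_i$ depends only on coordinates with $M_j\le M_i/\rho$, and Lemma 1.1(ii) applies. If $i\in J$, then $g_i(0)\ge\delta g_i(a)$, and the same lemma gives
$$g_i(\bar a)\le(1+\varepsilon-\varepsilon\delta)\,g_i(a)\le(1+\varepsilon)(1-\varepsilon\delta/2)\,g_i(a)\le(M_i/\rho)\,g_i(a).\qquad∎$$

Consequently, controls may be rounded up. If $x'$ is a control with $x\le x'\le\rho x$, then $\bar a\ge x'\odot g(\bar a)$, so $a(x')\le\bar a$. Therefore
$$H(a(x'))+R(x')\le(1+\varepsilon)\big[H(a(x))+R(x)\big]. \tag{10}$$

### B.2 Discretization

Choose $B$, polynomial in the input size, so that all $l_i$ and all nonzero values of the $g_i$ on $\{0,1\}^n$ are at least $2^{-B}$. Suppose that $a$ has support indicator $\chi$, and that its nonzero entries are at least $\xi\in(0,1]$. By Lemma 1.1(ii),
$$\xi g_i(\chi)\le g_i(a)\le g_i(\chi).$$
So, in the increasing iteration from $0$, each support determines the next, and the supports stabilize within $n$ steps. Each step multiplies the lower bound on nonzero entries by at least $4^{-B}$. Hence every nonzero entry of $a(x)$ is at least $4^{-Bn}$.

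Let $\kappa=1+(\rho-1)/3$, so that $\kappa^2\le\rho$. Let $\Lambda$ consist of $0$ and the powers $1,\kappa^{-1},\kappa^{-2},\dots$, down to the first one below $4^{-Bn}$. Then $|\Lambda|=O(Bn^2/(\varepsilon\delta))$.

Restrict (4) to triples with $Z_i,A_i\in\Lambda$ and $l_iZ_i\le A_i$, with the cheapest feasible control $X_i=\min\{u_i,A_i/Z_i\}$. If $Z_i=0$, take $X_i=u_i$. Call the resulting value $v_\Lambda$.

**Lemma B.2.** $\mathrm{OPT}\le v_\Lambda\le(1+\varepsilon)\mathrm{OPT}$.

*Proof.* The first inequality follows from Theorem 3.1. For the second, take an optimal $x$, and $\bar a$ from Lemma B.1. Both $\bar a$ and $g(\bar a)$ dominate $a(x)$. Both have the same support as $a(x)$, since $g(\bar a)\le(1+\varepsilon)g(a(x))$. So we can round $\bar a$ down to $\tilde a\in\Lambda^n$, and $g(\bar a)$ up to $\tilde z\in\Lambda^n$, each by a factor at most $\kappa$.

Clearly $g(\tilde a)\le\tilde z$. If $\bar a_i=1$, then $x_i\tilde z_i\le1=\tilde a_i$. Otherwise,
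$$x_i\tilde z_i\le\kappa x_ig_i(\bar a)\le\bar a_i/\kappa\le\tilde a_i.$$
The point masses at $(\tilde z_i,\tilde a_i)$ are thus feasible, with value at most $H(\bar a)+R(x)\le(1+\varepsilon)\mathrm{OPT}$. ∎

### B.3 Solving the relaxation

The restricted problem has at most $n|\Lambda|^2$ probabilities as variables, plus an epigraph variable for $H_\downarrow$. At a given point, $A$ takes at most $n|\Lambda|$ values. Both sides of
$$\mathbb E\min\{g_i(A),\tau\}\le\mathbb E\min\{Z_i,\tau\}$$
are piecewise linear in $\tau$, with breakpoints in $\Lambda$ or among the values of $g_i(A)$. So we can find a violated threshold if there is one, and Fact 1.1 then supplies a violated linear inequality.

Only thresholds in $\Lambda\cup g_i(\Lambda^n)$ ever occur. The problem is therefore a linear program with coefficients of polynomial length and a polynomial-time separation oracle. The ellipsoid method solves such programs in polynomial time (Grötschel et al., 1988).

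### B.4 Recovering the controls

Fixing a control preserves all our assumptions. For $i=1,\dots,n$, try each value $x_i\in\{u_i,u_i/\rho,u_i/\rho^2,\dots\}\cap[l_i,u_i]$, compute $v_\Lambda$, and keep the best.

By (10), some candidate raises the current optimum by a factor at most $1+\varepsilon$. By Lemma B.2, the chosen one raises it by a factor at most $(1+\varepsilon)^2$. The final control has cost at most $(1+\varepsilon)^{2n}\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/(4n)$ proves the theorem. ∎

**Precision.** In our applications, $g$ and $H$ are rational, but costs and interval endpoints may be irrational. Costs occur only as objective coefficients, so we may round them up, which changes $v_\Lambda$ by at most the corresponding error. Endpoints may be rounded up by a factor $\rho$, with $R_i$ extended as a constant beyond $u_i$. This preserves Assumption A and is covered by (10). Clipping the output back to $u_i$ can only improve it.

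## C Other Costs: Proof of Theorem 3.3

**A potential with two minima.** The function $r(s)=R_0(e^s)$ is not convex, so it exceeds its convex envelope at some $s^*$. The envelope is affine on an interval around $s^*$ and touches $r$ at both ends. Its slope there is negative, since otherwise the nonincreasing function $r$ would be constant on that interval.

For small $\alpha>0$, the function $r(s)+\alpha e^s$ also exceeds its envelope at $s^*$, and that envelope has a slope $-\sigma<0$ there. This is because the envelopes converge uniformly as $\alpha\to0$. Hence
$$\Psi(x)=R_0(x)+\sigma\log x+\alpha x$$
has at least two global minimizers on $[l,u]$. Let $m-w$ and $m+w$ be the smallest and the largest, so that $w>0$.

**The reduction.** Max-Cut is APX-hard on graphs of maximum degree three (Alimonti and Kann, 2000). Let $G$ be such a graph on $\{1,\dots,n\}$, with edge set $E$ and no isolated vertices. Let $d_i$ be the degree of $i$, and $d_i^+$ its number of neighbors $j>i$. For a small constant $\eta>0$, define
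$$g_i(a)=\frac12\Big(1+\eta\sum_{j<i,\ ij\in E}a_j\Big),\qquad H(a)=\sum_i\Big[U(a_i)-\eta(\sigma d_i^++\alpha md_i)a_i\Big].$$
Here $U(t)=\sigma(1+\log(2t/l))+2\alpha t$ for $t\ge l/2$. Below $l/2$, $U$ continues along its tangent, which passes through the origin. So $U$ is concave with slope at least $2\alpha$, and $H\in\mathcal D$ for small $\eta$.

We have
$$a_i(x)=\frac{x_i}2\Big(1+\frac\eta2\sum_{j<i,\ ij\in E}x_j+O(\eta^2)\Big),\qquad a_i(x)\ge\frac l2.$$
Substituting and expanding gives
$$H(a(x))+R(x)=c+\sum_i\Psi(x_i)+\frac{\alpha\eta}2Q(x)+O(\eta^2n),\qquad Q(x)=\sum_{ij\in E}(x_i-m)(x_j-m),$$
where $c$ depends only on $n$, $|E|$ and our constants.

**The optimum.** Let $I=[m-w,m+w]$. Since $Q$ is multilinear, its minimum on $I^n$ is attained at a vertex, where every $\Psi(x_i)$ is minimal. That minimum is $w^2(|E|-2\,\mathrm{maxcut}(G))$.

Projecting an arbitrary $x$ onto $I^n$ changes $Q$ by at most $3\sum_i\mathrm{dist}(x_i,I)$. All minimizers of $\Psi$ lie in $I$, so by compactness
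$$\max_{t\in[l,u]}\Big[\tfrac32\alpha\eta\,\mathrm{dist}(t,I)-\big(\Psi(t)-\min\Psi\big)\Big]=o(\eta)\qquad\text{as }\eta\to0.$$
It follows that, uniformly in $G$,
$$\mathrm{OPT}=c'-\alpha\eta w^2\,\mathrm{maxcut}(G)+o(\eta)\,n,$$
where $c'$ again depends only on $n$, $|E|$ and the constants. To make the instance rational, replace the finitely many kinds of summand of $H$ by rational piecewise linear members of $\mathcal D$ within $\eta^2$. The estimate is unchanged.

Now $\mathrm{OPT}=O(n)$ and $\mathrm{maxcut}(G)\ge n/4$. By choosing first $\eta$ and then $\varepsilon$ small, a $(1+\varepsilon)$-approximation of $\mathrm{OPT}$ yields any prescribed constant relative accuracy for Max-Cut. ∎

## D The Outer Problem: Proof of Theorem 3.4

We may assume $\varepsilon\le1$.

**Concavity.** Let $a^k$ be the $k$-th iterate of (2) from $0$, and let $\mathcal I_k=\sum_ta_t^k$. In the variables $\theta_t=-\log(1-a_t)$, one iteration is
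$$\theta_t\leftarrow\log\frac1{1-\delta}+\sum_{(s,t)}y(s)\log\frac1{1-p_{st}}-\sum_{(r,t)}\log\big(1-p_{rt}+p_{rt}e^{-\theta_r}\big).$$
The right side is concave and nondecreasing in $(y,\theta)$. So $\mathcal I_k$ is smooth, concave and nondecreasing in $y$. It follows that $\mathcal I$, $P_\lambda$ and $F_\gamma$ are concave in $y$, with values in $[0,|T|]$.

**Truncation.** If the social graph is acyclic, then $\mathcal I_{|T|}=\mathcal I$. If $\delta>0$, then $a\le a^1/\delta$. By Lemma 1.1(ii), $a\le Ma^k$ implies $a\le(1+(1-\delta)(M-1))\,a^{k+1}$. Hence
$$0\le\mathcal I-\mathcal I_k\le|T|(1-\delta)^{k-1}/\delta.$$
In either case, fix a polynomially bounded $k$ with $\mathcal I-\mathcal I_k\le\varepsilon$ everywhere.

**Best responses.** Fix $y>0$. Since $P_\lambda(y)\le|T|$, Theorem 3.2 yields a point $p_\lambda$ whose penalized value is at most $P_\lambda(y)+\varepsilon$.

For the randomizing adversary, use $p_0$ if $R(p_0)\le\gamma$. Otherwise, note that $R(p_\lambda)\le\gamma$ at $\lambda=(|T|+\varepsilon)/\gamma$. Bisection then finds $\lambda_1<\lambda_2$ with
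$$R(p_{\lambda_1})>\gamma\ge R(p_{\lambda_2}),\qquad(\lambda_2-\lambda_1)\max R\le\varepsilon.$$
Both points are $2\varepsilon$-optimal for $\lambda_2$. Their mixture $\nu$ with $\mathbb E_\nu R=\gamma$ satisfies
$$\mathbb E_\nu\mathcal I(y;p)\le P_{\lambda_2}(y)-\lambda_2\gamma+2\varepsilon\le F_\gamma(y)+2\varepsilon.$$

**Ascent.** Let $F$ denote $P_\lambda$ or $F_\gamma$. Put $\xi=\varepsilon/|T|$ and $\mathcal Y'=\{y\in\mathcal Y:y(s)\ge\xi C/|S|\text{ for all }s\}$. Mixing an optimal budget with the uniform one, with weight $\xi$ on the latter, shows that $\max_{\mathcal Y'}F\ge\max_{\mathcal Y}F-\varepsilon$.

At an iterate $y^j\in\mathcal Y'$, compute a response $p^j$ or $\nu^j$ as above. Define
$$f_j(y)=\mathcal I_k(y;p^j)+\lambda R(p^j)\qquad\text{or}\qquad f_j(y)=\mathbb E_{\nu^j}\mathcal I_k(y;p),$$
respectively. Then $f_j\ge F-\varepsilon$ everywhere, and $f_j(y^j)\le F(y^j)+2\varepsilon$. Obtain $y^{j+1}$ by a gradient step on $f_j$, projected onto $\mathcal Y'$.

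For concave functions with gradient norm at most $G$ on a convex set of diameter $D$, suitable step sizes give average regret $O(GD/\sqrt N)$ after $N$ steps (Zinkevich, 2003). Here concavity gives $0\le y(s)\,\partial_sf_j(y)\le|T|$, and $D\le2C$. So $GD=O(|S|^{3/2}|T|^2/\varepsilon)$, and polynomially many steps, carried out to polynomial precision, make the average regret at most $\varepsilon$. The average iterate $\bar y$ then satisfies
$$F(\bar y)\ge\frac1N\sum_jf_j(y^j)-2\varepsilon\ge\max_{\mathcal Y'}\frac1N\sum_jf_j-3\varepsilon\ge\max_{\mathcal Y}F-5\varepsilon.$$
Rescaling $\varepsilon$ gives the claimed accuracy.

**Hard constraints.** Point masses show that $\Phi_\gamma\ge F_\gamma$. By Markov's inequality, any $\nu$ with $\mathbb E_\nu R\le\gamma$ puts mass at least $1-1/K$ on $\{R\le K\gamma\}$. Hence $F_\gamma\ge(1-1/K)\Phi_{K\gamma}$, and (6) follows. ∎
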